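\documentclass[12pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{geometry}
\usepackage{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{Remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\Ent}{\mathrm{Ent}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\re}{\mathrm{Re}\,}

\begin{document}

\title{The exact exponential rate of the Modified Log-Sobolev constant
beyond log-concavity.}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider the probability measures on $\R^n$ with density proportional to
$e^{-|x|^p-W}$, where $p>1$ and $|\nabla W|\le\delta|x|^{p-1}+\gamma$ with
$0<\delta<p$. For $q\ge\max\{2,\frac{p}{p-1}\}$ we determine the exact
exponential rate, as $n\to\infty$, of the largest MLS$(H_q)$ constant and of the
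largest Spectral Gap constant in this class. The rate is positive for every
$\delta$. It is given in closed form when $p\ge4/3$ or $\delta\le2p(p-1)$, and
by a finite dimensional maximum otherwise. For $p=2$ the largest Log-Sobolev
constant is $(1-\delta^2/4)^{-n/2+o(n)}$.
\end{abstract}

\section{Introduction.}

For a probability measure $\mu$ on $\R^n$, let $C_{SG}(\mu)$ be the smallest
constant in the Spectral Gap inequality
$$\Var_\mu(f):=\mu|f-\mu f|^2\le C\,\mu|\nabla f|^2.\qquad (SG)$$
The Modified Log-Sobolev inequalities of Gentil, Guillin and Miclo \cite{G-G-M}
form a scale between $(SG)$ and the Log-Sobolev inequality. To state them, write
$\Ent_\mu(h)=\mu\big(h\log\frac{h}{\mu h}\big)$ and, for $q\ge2$,
$$H_q(t)=\max\{t^2,|t|^q\}.$$

\noindent\textit{The Modified Log-Sobolev constant.}

\noindent
We denote by $C_{MLS}(\mu)$ the smallest $C$ such that every positive locally
Lipschitz $f$ satisfies
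$$\Ent_\mu(f^2)\le C\int H_q\Big(\frac{|\nabla f|}{f}\Big)f^2d\mu.
\qquad (MLS(H_q))$$
The case $q=2$ is the Log-Sobolev inequality. Taking $f$ close to $1$ gives
$2C_{SG}\le C_{MLS}$.

On the line these inequalities are described by the criteria of Barthe and
Roberto \cite{B-R}, and Barthe and Strzelecki \cite{B-S} have treated strongly
oscillating potentials. In higher dimension, sufficient conditions were obtained
by Barthe and Kolesnikov \cite{B-K} through mass transport, and by Papageorgiou
\cite{Pa} through the U-bounds of Hebisch and Zegarlinski \cite{H-Z}. On $\R^n$,
the main theorem of \cite{Pa} gives MLS$(H_q)$, for $1<p<2$ and
$q\ge\frac{p}{p-1}$, for all the measures
\begin{equation}\label{class}
d\mu_W=\frac1Z e^{-|x|^p-W(x)}dx,\qquad|\nabla W|\le\delta|x|^{p-1}+\gamma,
\end{equation}
when $\delta$ is small. The range $p\ge2$ is treated in \cite{H-Z}. In both
papers the Spectral Gap comes from a comparison with the Lebesgue measure on a
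large ball, and the size of the constant is left open.

Quantitative results are available for related classes. The perturbation theory
of Aida and Shigekawa \cite{A-S} was made explicit by Cattiaux and Guillin
\cite{C-G}. In particular, an $L$-Lipschitz perturbation of the standard
Gaussian measure has $C_{SG}\le C(1+L)^2e^{L^2/2}$ in every dimension
\cite[Theorem 1.2]{C-G}; see also \cite{F-M-S}. For smooth dissipative
potentials, Raginsky, Rakhlin and Telgarsky \cite{R-R-T} give upper bounds that
are exponential in $n$, up to logarithmic factors in the exponent. To our
knowledge, matching upper and lower bounds for the class (\ref{class}) were not
known for any $p$, including $p=2$.

The aim of this note is to find how far the constant in the criterion of
\cite{Pa} can be improved. We show that for $p>1$, $0<\delta<p$, $\gamma\ge0$
and $q\ge\max\{2,\frac p{p-1}\}$, all fixed,
$$\sup_W C_{MLS}(\mu_W)=e^{n\Lambda+o(n)},$$
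where $\Lambda>0$ depends only on $p$ and $\delta$. If $p\ge4/3$ or
$\delta\le2p(p-1)$, then
$$\Lambda=\log\cos\phi+\frac1p\log
\frac{\cos\big((1-\frac p2)\phi\big)}{\cos\big((1+\frac p2)\phi\big)},
\qquad\text{where }\ \sin\phi=\frac\delta p\cos\frac{p\phi}2,\quad
0<\phi<\frac{\pi}{p+2}.$$
For the remaining parameters $\Lambda$ is a finite dimensional maximum. When
$\gamma=0$ the upper and lower bounds differ only by a power of $n$.

The lower bound is attained by a mixture of two measures that are symmetric
about a common axis. For the upper bound, which has to hold for every $W$, we
decompose $\R^n$ into planar sectors by the localization method of Gromov and
Milman \cite{G-M}, in the form given by Klartag \cite{K}. On a sector the
dimension acts as an inverse temperature. As in the work of Holley, Kusuoka and
Stroock \cite{H-K-S}, the Spectral Gap is then governed by the highest energy
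barrier between two points. The main step is to compute the highest barrier that
a potential as in (\ref{class}) can create.

\section{The optimal constant in the MLS$(H_q)$ criterion.}

Throughout, $p>1$, $q\ge\max\{2,\frac p{p-1}\}$ and $\kappa=\delta/p\in(0,1)$.
Let $\W_n(\kappa,\gamma)$ be the set of locally Lipschitz functions $W$ on
$\R^n$ with
$$|\nabla W|\le\kappa p|x|^{p-1}+\gamma\quad\text{a.e.},$$
and put
$$S_n(\kappa,\gamma)=\sup_{W\in\W_n(\kappa,\gamma)}C_{SG}(\mu_W),\qquad
M_n(\kappa,\gamma)=\sup_{W\in\W_n(\kappa,\gamma)}C_{MLS}(\mu_W).$$
We omit $\gamma$ when it is zero. The restriction $\kappa<1$ is needed, since
$\kappa=1$ allows $W=-|x|^p$. By truncation, cut-off and mollification, upper
bounds on the two constants need only be checked on smooth bounded Lipschitz
functions, bounded away from zero in the case of $C_{MLS}$.

We define two rates. The ratio $\sin\phi/\cos(p\phi/2)$ increases from $0$ to
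$1$ on $(0,\frac\pi{p+2})$. Let $\phi$ be the point where it equals $\kappa$,
and set
\begin{equation}\label{L0}
\Lambda_0=\log\cos\phi+\frac1p\log
\frac{\cos\big((1-\frac p2)\phi\big)}{\cos\big((1+\frac p2)\phi\big)}.
\end{equation}
Next, for a continuous function $w:[-\frac\pi2,\frac\pi2]\to(-1,1)$ let
$$G(w)=\max_{|\theta|<\pi/2}
\Big[\log\cos\theta-\frac1p\log(1-w(\theta))\Big].$$
For a complex number $\zeta$ with $|\zeta|<1$ we write
$w_\zeta(\theta)=\re(\bar\zeta e^{ip\theta})$ and $G(\zeta)=G(w_\zeta)$. Set
\begin{equation}\label{L1}
\Lambda_1=\max\big[\lambda_1G(\zeta_1)+\lambda_2G(\zeta_2)
-G(\lambda_1\zeta_1+\lambda_2\zeta_2)\big],
\end{equation}
where the maximum is over $|\zeta_1|,|\zeta_2|\le\kappa$ and
$\lambda_1,\lambda_2\ge0$ with $\lambda_1+\lambda_2=1$. We consider two
overlapping cases, which together cover all $p>1$ and $\kappa\in(0,1)$:
\begin{itemize}
\item[(a)] $p\ge\min\{\frac43,1+\frac\kappa2\}$ and $\Lambda=\Lambda_0$;
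\item[(b)] $1<p\le2$ and $\Lambda=\Lambda_1$.
\end{itemize}

\begin{theorem}\label{thm}
There is a constant $A$, depending only on $p$ and $q$, such that in each of the
cases (a) and (b), for every $n\ge3$,
$$\Big(\frac n{1-\kappa}\Big)^{-A}e^{n\Lambda}\le2S_n(\kappa)\le M_n(\kappa)\le
\Big(\frac n{1-\kappa}\Big)^{A}e^{n\Lambda}.$$
The lower bound with $\Lambda=\Lambda_0$ holds for all $p>1$ and
$\kappa\in(0,1)$.
\end{theorem}

In particular $\Lambda_0=\Lambda_1$ when both cases apply, so that
$\Lambda=\Lambda(p,\kappa)$ is well defined. The corollary below covers the full
class (\ref{class}), and tells how small $\delta$ has to be for the constant to
be polynomial in the dimension.

\begin{corollary}\label{cor}
(i) For every fixed $\kappa\in(0,1)$ and $\gamma\ge0$,
$$\lim_{n\to\infty}\frac1n\log S_n(\kappa,\gamma)=
\lim_{n\to\infty}\frac1n\log M_n(\kappa,\gamma)=\Lambda(p,\kappa)>0.$$
(ii) Let $\gamma=0$ and $\kappa_n\in(0,1)$. Then $M_n(\kappa_n)$ is bounded by a
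power of $n$ if and only if $\kappa_n=O\big(\sqrt{(\log n)/n}\big)$.
\end{corollary}

\begin{Remark}\label{rem}
The equation for $\phi$ gives
$\cos((1\mp\frac p2)\phi)=\cos\frac{p\phi}2\,(\cos\phi\pm\kappa\sin\frac{p\phi}2)$
and $\cos^2\phi-\kappa^2\sin^2\frac{p\phi}2=1-\kappa^2$. Hence
$$\Lambda_0=\frac1p\log\frac1{1-\kappa^2}+\log\cos\phi
+\frac2p\log\Big(\cos\phi+\kappa\sin\frac{p\phi}2\Big).$$
For fixed $p$, case (a) holds for all small $\kappa$, and
$\Lambda=\kappa^2/2+O(\kappa^4)$ as $\kappa\to0$. Since $\Lambda\ge\Lambda_0$
and $\Lambda_1\le\frac1p\log\frac{1+\kappa}{1-\kappa}$, we also have
$\Lambda=\frac1p\log\frac1{1-\kappa}+O(1)$ as $\kappa\to1$.

For $p=2$ we have $\tan\phi=\kappa$, so $e^{n\Lambda}=(1-\kappa^2)^{-n/2}$. The
maximum in (\ref{L1}) is then attained at $\zeta_{1,2}=\pm i\kappa$,
$\lambda_{1,2}=\frac12$. The corresponding example has density proportional to
$$e^{-|x|^2}\cosh\Big(2\kappa\,x_n\sqrt{x_1^2+\dots+x_{n-1}^2}\Big).$$
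\end{Remark}

From now on $n\ge3$, and we put
$$N=\frac n{1-\kappa},\qquad R=(2N)^{1/p},\qquad B_R=\{|x|<R\}.$$
We write $X\lesssim Y$ when $X\le N^AY$ for some $A=A(p,q)$. As $N\ge3$, this
notation absorbs constants that depend only on $p$ and $q$. We also put
$$\psi_0=\frac\pi2-\Big(1-\frac p2\Big)\phi\in(0,\pi),\qquad
T=\frac1{1-\kappa\cos\psi_0}.$$
Substituting $\kappa=\sin\phi/\cos(p\phi/2)$ gives
\begin{equation}\label{trig}
1-\kappa\cos\psi_0=\frac{\cos\phi\,\cos((1-\frac p2)\phi)}{\cos(p\phi/2)},\qquad
1-\kappa\cos(\psi_0-p\phi)=\frac{\cos\phi\,\cos((1+\frac p2)\phi)}{\cos(p\phi/2)},
\end{equation}
and therefore
\begin{equation}\label{L0bis}
p\Lambda_0=p\log\cos\phi+\log\frac{1-\kappa\cos\psi_0}{1-\kappa\cos(\psi_0-p\phi)}.
\end{equation}

We begin with the examples. They use the familiar fact that a mixture of two
measures with small overlap has a small gap (see \cite{C-M}). What matters here
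is the choice of the two components.

\begin{proposition}\label{lower}
For all $p>1$ and $\kappa\in(0,1)$ we have $e^{n\Lambda_0}\lesssim S_n(\kappa)$
and $e^{n\Lambda_1}\lesssim S_n(\kappa)$.
\end{proposition}

\begin{proof}
Call a Lipschitz function $w$ on $[-\frac\pi2,\frac\pi2]$ a \emph{profile} if
$w^2+(w'/p)^2\le\kappa^2$ a.e. Let $\theta(x)=\arcsin(x_n/|x|)$. The vector
$\nabla\theta$ is orthogonal to $x$ and has length $1/|x|$ a.e., so
$-|x|^pw(\theta(x))$ belongs to $\W_n(\kappa)$. Consider the probability density
$$\rho_w(x)=\frac1{Z(w)}e^{-|x|^p(1-w(\theta(x)))}.$$
In polar coordinates, with $c_{n,p}$ independent of $w$,
$$Z(w)=c_{n,p}\int_{-\pi/2}^{\pi/2}
(\cos\theta)^{n-2}(1-w(\theta))^{-n/p}d\theta.$$
We claim that
\begin{equation}\label{laplace}
e^{nG(w)}\lesssim Z(w)/c_{n,p}\lesssim e^{nG(w)}.
\end{equation}
The integrand is at most $e^{(n-2)G(w)}(1-\kappa)^{-2}$, and
$e^{G(w)}\ge\frac12$. This gives the second inequality. For the first, let
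$\theta_*$ attain $G(w)$, and consider $\theta=(1-\frac1N)\theta_*+\frac tN$ with
$|t|<\frac\pi2$. By concavity $\cos\theta\ge(1-\frac1n)\cos\theta_*$. Moreover
$|\theta-\theta_*|\le\pi/N$, and $\frac np\log(1-w)$ is $N$-Lipschitz. So the
integrand is at least $(1-\frac1n)^ne^{-\pi}e^{nG(w)}$ on an interval of length
$\pi/N$. This proves (\ref{laplace}).

Suppose now that three profiles $w_0,w_1,w_2$, with densities
$\rho_0,\rho_1,\rho_2$, satisfy
\begin{equation}\label{overlap}
\min\{\rho_1,\rho_2\}\le\varepsilon\rho_0.
\end{equation}
We show that $1/\varepsilon\lesssim S_n(\kappa)$. If $\varepsilon>\frac14$, it is
enough to take $W=0$ and $f=x_1$, which give
$S_n(\kappa)\ge\frac{\Gamma((n+2)/p)}{n\Gamma(n/p)}\ge\frac{c_p}n$. Assume that
$\varepsilon\le\frac14$, and let
$$d\mu=\frac{\rho_1+\rho_2}2\,dx,\qquad
f=\frac{\rho_1-\rho_2}{\rho_1+\rho_2}
=\tanh\Big(\frac12\log\frac{\rho_1}{\rho_2}\Big).$$
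Then $\mu=\mu_W$, where $\nabla W$ is at almost every point a convex combination
of the gradients of $-|x|^pw_j(\theta(x))$, $j=1,2$. Hence $W\in\W_n(\kappa)$. We
have $\mu f=0$, $|\nabla f|\le(1-f^2)\,p|x|^{p-1}$, and
$$(1-f^2)\frac{\rho_1+\rho_2}2=\frac{2\rho_1\rho_2}{\rho_1+\rho_2}
\le2\varepsilon\rho_0.$$
It follows that $\Var_\mu(f)\ge1-2\varepsilon\ge\frac12$, while
$$\mu|\nabla f|^2\le2p^2\varepsilon\int(1+|x|^{2p})\rho_0\,dx\lesssim\varepsilon.$$
In the last step we used that, under $\rho_0$, the variable
$|x|^p(1-w_0(\theta(x)))$ has the Gamma distribution with parameter $n/p$. Thus
$1/\varepsilon\lesssim S_n(\kappa)$.

It remains to choose the profiles. First take
$$w_1(\theta)=\kappa\cos\big(\min\{\psi_0-p\theta,\pi\}\big),\qquad
w_2(\theta)=w_1(-\theta),\qquad w_0\equiv\kappa\cos\psi_0.$$
Since $w_1\le w_0$ for $\theta\le0$, we have $\min\{w_1,w_2\}\le w_0$. Also
$Z(w_1)=Z(w_2)$. So (\ref{overlap}) holds with $\varepsilon=Z(w_0)/Z(w_1)$.
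Taking $\theta=\phi$ in the definition of $G(w_1)$ and using (\ref{L0bis}), we
get $G(w_1)-G(w_0)\ge\Lambda_0$. By (\ref{laplace}),
$e^{n\Lambda_0}\lesssim1/\varepsilon$.

Next, let $\zeta_j,\lambda_j$ attain the maximum in (\ref{L1}), put
$\zeta_0=\lambda_1\zeta_1+\lambda_2\zeta_2$, and take $w_j=w_{\zeta_j}$. Then
$$\min\{\rho_1,\rho_2\}\le\rho_1^{\lambda_1}\rho_2^{\lambda_2}=\varepsilon\rho_0,
\qquad\varepsilon=\frac{Z(w_0)}{Z(w_1)^{\lambda_1}Z(w_2)^{\lambda_2}},$$
and (\ref{laplace}) gives $e^{n\Lambda_1}\lesssim1/\varepsilon$.
\end{proof}

We turn to the upper bound. The closed form of the rate comes from the following
inequality in two variables.

\begin{proposition}\label{calc}
In case (a), for all $u>0$ and $0\le\theta<\frac\pi2$,
$$Q(u,\theta):=T-u+\kappa|ue^{ip\theta}-T|+\log\frac uT+p\log\cos\theta
\le p\Lambda_0.$$
In particular $p\Lambda_0\ge Q(T,0)=0$.
\end{proposition}

\begin{proof}
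Put $\beta=p-1$ and $\sigma=\cos\psi_0=\sin((1-\frac p2)\phi)$, so that
$1/T=1-\kappa\sigma$. We first check that
\begin{equation}\label{sigma}
\sigma<\kappa/2\qquad\text{and}\qquad|\sigma|<\beta.
\end{equation}
If $p\ge2$, this holds because $-1<\sigma\le0$. If $p<2$, then
$\sin\phi\le\kappa\cos(\phi/2)$, so $0<\sigma<\sin(\phi/2)\le\kappa/2$. This
proves (\ref{sigma}) when $p\ge1+\kappa/2$. When $\frac43\le p<2$ we have
$\sigma<\frac13\cdot\frac{3\pi}{10}<\frac13\le\beta$.

Since $\kappa<1$, the function $Q$ attains its maximum at some point
$(u,\theta)$. There $p\theta<\pi$, because $Q(u,\theta)<Q(u,\pi/p)$ when
$p\theta>\pi$, and $\partial_\theta Q=-p\tan\theta<0$ when $p\theta=\pi$.

Suppose that $\theta=0$. The derivative of $Q(\cdot,0)$ jumps upwards at $T$, so
$u\ne T$, and $\partial_uQ=0$ gives $1/u=1\pm\kappa$. By (\ref{sigma}),
$|1/T-1/u|\le\kappa(1+|\sigma|)<p\kappa$. Hence $\partial_\theta Q(u,0)=0$ and
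$$\partial_\theta^2Q(u,0)=p\Big(\frac{p\kappa}{|1/T-1/u|}-1\Big)>0,$$
which is impossible at a maximum.

So $(u,\theta)$ is a critical point with
$0<\theta<\min\{\frac\pi2,\frac\pi p\}$. Let $\psi$ be the argument of
$ue^{ip\theta}-T$. Then $u\sin(\psi-p\theta)=T\sin\psi$, and the equations
$\partial_uQ=\partial_\theta Q=0$ read
\begin{equation}\label{crit0}
1/u=1-\kappa\cos(\psi-p\theta),\qquad\kappa u\sin(\psi-p\theta)=\tan\theta.
\end{equation}
Eliminating $u$ we obtain
\begin{equation}\label{crit}
\kappa\sin(\psi-\beta\theta)=\sin\theta,\qquad\kappa T\sin\psi=\tan\theta.
\end{equation}
In terms of $b=\kappa\cos(\psi-\beta\theta)$, these equations give
\begin{equation}\label{crit2}
b^2+\sin^2\theta=\kappa^2,\qquad
\frac1T=\cos\theta\cos\beta\theta+b\,\frac{\sin\beta\theta}{\tan\theta}.
\end{equation}

We claim that $b\ge0$. For $p\ge2$ this follows from $1/T\ge1$. Let $p<2$, and
suppose that $b=-\kappa t$ with $0<t<1$. We have
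$\sin\beta\theta\ge\beta\sin\theta$ and
$\cos\theta\le1-\frac12\sin^2\theta=1-\frac12\kappa^2(1-t^2)$. By (\ref{sigma}),
the number $a=\kappa\sigma$ satisfies $0<a<\min\{\kappa^2/2,\beta\kappa\}$, and
in particular $a<\frac12$. So (\ref{crit2}) yields
\begin{align*}
1-a\le(1-\beta\kappa t)\cos\theta&\le(1-at)\big(1-a(1-t^2)\big)\\
&=1-a-at(1-t)\big(1-a(1+t)\big)<1-a,
\end{align*}
a contradiction.

By (\ref{crit2}),
$$b=\Big(\frac1T-\frac{\cos p\theta+\cos(p-2)\theta}2\Big)
\frac{\tan\theta}{\sin\beta\theta}.$$
Both factors increase on $0<\theta<\min\{\frac\pi2,\frac\pi p\}$, and the second
is positive. Hence $b^2+\sin^2\theta$ is strictly increasing on the interval
where $b\ge0$. It follows that (\ref{crit}) has at most one solution
$(\theta,e^{i\psi})$ with $\theta$ in this range and $b\ge0$. The pair
$(\phi,e^{i\psi_0})$ is such a solution, by (\ref{trig}) and because
$\psi_0-\beta\phi=\frac\pi2-\frac{p\phi}2$. Therefore $\theta=\phi$ and
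$\psi=\psi_0$.

Finally, $|ue^{ip\theta}-T|=u\cos(\psi-p\theta)-T\cos\psi$. So (\ref{crit0}) and
the definition of $T$ give $T-u+\kappa|ue^{ip\theta}-T|=0$. The maximum of $Q$ is
thus $\log(u/T)+p\log\cos\phi$, which equals $p\Lambda_0$ by (\ref{crit0}) and
(\ref{L0bis}).
\end{proof}

We identify $\R^2$ with $\mathbb C$ and use the principal branch of $z^p$. A
\emph{weighted sector} $(\Sigma,\ell)$ consists of a set
$\Sigma=\{re^{i\theta}:r>0,\ \theta\in I\}$, where $I$ is an open interval of
length at most $\pi$, and a function $\ell(re^{i\theta})=rv(\theta)$, where $v>0$
is smooth and $v''+v\le0$. Then $\Sigma$ is convex, and $\ell$ is concave and
homogeneous of degree one. In particular
\begin{equation}\label{tangent}
\ell(y)\le\langle\nabla\ell(s),y\rangle\qquad(s,y\in\Sigma),
\end{equation}
with equality for $y=s$. The next proposition bounds the energy barriers on a
weighted sector, uniformly in $W$.

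\begin{proposition}\label{paths}
Assume (a) or (b). Let $(\Sigma,\ell)$ be a weighted sector, $W\in\W_2(\kappa)$
and
$$F=|x|^p+W-p\log\ell.$$
Any $y_1,y_2\in\Sigma$ are joined by a path in $\Sigma$ along which
$$F\le\max\{F(y_1),F(y_2)\}+p\Lambda.$$
The path has length at most $6\varrho$ and stays in $\{|x|\le\varrho\}$, where
$\varrho=\max\{|y_1|,|y_2|,(1-\kappa)^{-1/p}\}$.
\end{proposition}

\begin{proof}
For points $s,y$ that form an angle $\vartheta\in[0,\pi]$, let
$$D(s,y)=\big|\,|y|^pe^{i\min\{p\vartheta,\pi\}}-|s|^p\big|.$$
The points are joined by a curve whose length for the metric $p|x|^{p-1}|dx|$ is
$D(s,y)$. After a rotation, this curve is the preimage of a segment under
$z\mapsto z^p$ if $p\vartheta<\pi$, and it is $[s,0]\cup[0,y]$ otherwise. Hence
$|W(s)-W(y)|\le\kappa D(s,y)$, and
$$F(s)-F(y_j)\le E_j(s):=|s|^p+\kappa D(s,y_j)-|y_j|^p
+p\log\frac{\ell(y_j)}{\ell(s)}.$$
Note that $E_j(y_j)=0$. It is enough to join $y_1$ and $y_2$ to a common point,
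by paths on which $E_1\le p\Lambda$ and $E_2\le p\Lambda$ respectively.

\medskip
\noindent\textit{Case (a).}
Write $y_j=|y_j|e^{i\theta_j}$ with $\theta_j\in I$, and let $\theta_*$ maximize
$v$ between $\theta_1$ and $\theta_2$. We move radially from $y_j$ to the circle
$|s|^p=T$, and then along this circle to the angle $\theta_*$.

Let $s=T^{1/p}e^{i\theta}$ be on the arc that starts at the angle $\theta_j$.
Since $v$ is concave, it is nondecreasing as we move from $\theta_j$ to
$\theta_*$. Hence $v'(\theta)\sin(\theta_j-\theta)\le0$, and (\ref{tangent})
gives
$$\ell(y_j)\le|y_j|\big(v(\theta)\cos(\theta_j-\theta)
+v'(\theta)\sin(\theta_j-\theta)\big)
\le\frac{|y_j|}{|s|}\,\ell(s)\cos(\theta_j-\theta).$$
In particular $|\theta_j-\theta|<\frac\pi2$, and by Proposition \ref{calc}
$$E_j(s)\le Q\big(|y_j|^p,\min\{|\theta_j-\theta|,\pi/p\}\big)\le p\Lambda_0.$$
On the radial segment $E_j$ is a convex function of $|s|^p$, and it is at most
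$p\Lambda_0$ at both ends. As $T\le(1-\kappa)^{-1}$, the path has the required
properties.

\medskip
\noindent\textit{Case (b).}
For $|\zeta|\le\kappa$ write $|z|^p-\re(\bar\zeta z^p)=(rh(\theta))^p$, where
$z=re^{i\theta}$ and $h=(1-w_\zeta)^{1/p}$. Since $1<p\le2$, a direct computation
gives
$$(1-w_\zeta)^2\,\frac{h''+h}h=1-(2-p)w_\zeta-(p-1)|\zeta|^2>0.$$
Therefore $rh(\theta)$ is locally convex, and
\begin{equation}\label{convex}
z\mapsto|z|^p-\re(\bar\zeta z^p)\quad\text{is locally convex on }
\{z\ne0,\ |\arg z|<\pi\}.
\end{equation}
We deduce that $\Phi_y(s)=|s|^p+\kappa D(s,y)$ is convex on $\Sigma$ for every
$y\in\Sigma$. Rotate so that $y>0$. For $|\arg s|\le\pi/p$ we have
$$\Phi_y(s)=\max_{|\zeta|\le\kappa}
\big[|s|^p+\re\big(\bar\zeta(y^p-s^p)\big)\big],$$
and for $|\arg s|\ge\pi/p$ we have $\Phi_y(s)=(1+\kappa)|s|^p+\kappa y^p$. Both
expressions are locally convex, and $\Phi_y$ is $C^1$ across the rays
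$|\arg s|=\pi/p$. So $\Phi_y$ is convex, and hence $E_1$ and $E_2$ are convex.

Let $K\subset\Sigma$ be the closed convex cone spanned by $y_1$ and $y_2$, with
the origin removed. On $K$ the function $\max\{E_1,E_2\}$ tends to $+\infty$ at
the origin and at infinity. Let $s$ be a point where it attains its minimum $m$
over $K$. We will show that $m\le p\Lambda_1$ and $|s|^p\le(1-\kappa)^{-1}$. By
convexity, the path $[y_1,s]\cup[s,y_2]$ then has the required properties.

Rotate now so that $s>0$. Let $\tilde y_j$ be the point of modulus $|y_j|$ whose
argument is $\arg y_j$ truncated to $[-\pi/p,\pi/p]$, so that
$D(s,y_j)=|\tilde y_j^p-s^p|$. Every subgradient of $\Phi_{y_j}$ at $s$ has the
form $ps^{p-1}(1-\zeta_j)$, where
\begin{equation}\label{subgr}
|\zeta_j|\le\kappa,\qquad
\kappa D(s,y_j)=\re\big(\bar\zeta_j(\tilde y_j^p-s^p)\big).
\end{equation}
Indeed, if $y_j\neq s$, the function is differentiable at $s$ and
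$\zeta_j=\kappa(\tilde y_j^p-s^p)/D(s,y_j)$. If $y_j=s$, its derivative in the
direction $e$ is $ps^{p-1}(\re e+\kappa|e|)$, so $\zeta_j$ ranges over the disc
of radius $\kappa$.

By the optimality condition for a maximum of convex functions, there are such
$\zeta_1,\zeta_2$ and weights $\lambda_1,\lambda_2\ge0$ with sum $1$ for which
$m=\lambda_1E_1(s)+\lambda_2E_2(s)$ and, with
$\zeta_0=\lambda_1\zeta_1+\lambda_2\zeta_2$,
$$\Big\langle s^{p-1}(1-\zeta_0)-\frac{\nabla\ell(s)}{\ell(s)},\,y-s\Big\rangle
\ge0\qquad(y\in K).$$
Put $L(y)=s^{p-1}\langle1-\zeta_0,y\rangle$. Taking $y=2s$ and $y=s/2$ we get
$L(s)=1$, that is, $s^p=(1-\re\zeta_0)^{-1}\le(1-\kappa)^{-1}$. Together with
(\ref{tangent}), the condition then gives $\ell(y)/\ell(s)\le L(y)$ on $K$.

Let $\alpha=\arg(1-\zeta_0)$, so that $|\alpha|<\frac\pi2\le\frac\pi p$. The
half-plane $\{L>0\}=\{|\arg z-\alpha|<\frac\pi2\}$ contains $y_j$, and the
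truncation can only move $\arg y_j$ towards $\alpha$. Hence
\begin{equation}\label{ellL}
\ell(y_j)/\ell(s)\le L(y_j)\le L(\tilde y_j).
\end{equation}
On this half-plane define
$$F_\zeta(z)=|z|^p-\re(\bar\zeta z^p)-p\log L(z).$$
Minimizing first in $|z|$ and then in $\arg z$, we find
$$\min F_\zeta=1-p\log|\nabla L|-pG(e^{-ip\alpha}\zeta).$$
By (\ref{subgr}) and (\ref{ellL}),
$$E_j(s)\le F_{\zeta_j}(s)-F_{\zeta_j}(\tilde y_j)
\le F_{\zeta_j}(s)-\min F_{\zeta_j}.$$
The function $F_{\zeta_0}=\lambda_1F_{\zeta_1}+\lambda_2F_{\zeta_2}$ is convex by
(\ref{convex}). Its gradient vanishes at $s$ by the definition of $L$, so
$F_{\zeta_0}(s)=\min F_{\zeta_0}$. We conclude that
$$m\le\min F_{\zeta_0}-\sum_j\lambda_j\min F_{\zeta_j}
=p\Big[\sum_j\lambda_jG(e^{-ip\alpha}\zeta_j)-G(e^{-ip\alpha}\zeta_0)\Big]
\le p\Lambda_1.\qedhere$$
\end{proof}

We now pass from barriers to a Spectral Gap inequality, by a path argument in the
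spirit of \cite{H-K-S}. Because the sector may be arbitrarily thin, we average
over small homothetic copies of the domain instead of balls.

\begin{proposition}\label{planar}
Assume (a) or (b). Let $(\Sigma,\ell)$ be a weighted sector, $W\in\W_2(\kappa)$,
$\Omega=\Sigma\cap B_R$ and $\omega=\ell^{\,n-2}e^{-|x|^p-W}$. Then for every
Lipschitz $f\in C^1(\Omega)$,
$$\inf_{a\in\R}\int_\Omega(f-a)^2\omega\,dx\lesssim
e^{n\Lambda}\int_\Omega|\nabla f|^2\omega\,dx.$$
\end{proposition}

\begin{proof}
Let $\tau^p=(n-2)/p$. The function $W_\tau(x)=\tau^{-p}W(\tau x)$ belongs to
$\W_2(\kappa)$, and $-\log\omega(\tau x)$ differs from
$\tau^p(|x|^p+W_\tau-p\log\ell)$ by a constant. Also $\tau(1-\kappa)^{-1/p}<R$.
So by Proposition \ref{paths}, any $y_1,y_2\in\Omega$ are joined in $\Omega$ by a
path of length at most $6R$ on which
\begin{equation}\label{onpath}
\omega\ge e^{-n\Lambda}\min\{\omega(y_1),\omega(y_2)\}.
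\end{equation}

On $B_R$ the function $|x|^p+W$ is $2pR^{p-1}$-Lipschitz, and $R^p=2N$. Since
$\ell$ is concave and positive, and $(1-\frac1N)^{n-2}\ge e^{-1}$, it follows
that
\begin{equation}\label{homothety}
\omega((1-t)x+tz)\ge e^{-8p-1}\omega(x)\qquad(x,z\in\Omega,\ 0\le t\le1/N).
\end{equation}
Write $\mathcal I=\int_\Omega|\nabla f|^2\omega\,dx$, and define
$$\bar f(x)=\frac1{|\Omega|}\int_\Omega
f\Big(\Big(1-\frac1N\Big)x+\frac zN\Big)dz.$$
By the Cauchy-Schwarz inequality,
$$(f-\bar f)^2(x)\le\frac{4R^2}{|\Omega|}\int_\Omega\int_0^{1/N}
|\nabla f|^2((1-t)x+tz)\,dt\,dz.$$
We multiply by $\omega(x)$, use (\ref{homothety}), and integrate in $x$. The map
$x\mapsto(1-t)x+tz$ has Jacobian $(1-t)^2\ge\frac49$, so we get
\begin{equation}\label{ffbar}
\int_\Omega(f-\bar f)^2\omega\,dx\lesssim\mathcal I.
\end{equation}
Similarly, the map $z\mapsto(1-\frac1N)x+\frac zN$ has Jacobian $N^{-2}$, and
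(\ref{homothety}) gives
$$|\nabla\bar f(x)|^2\lesssim\frac{\mathcal I}{|\Omega|\,\omega(x)}
\qquad(x\in\Omega).$$
Integrating $\nabla\bar f$ along the path and using (\ref{onpath}), we obtain
$$\big(\bar f(y_1)-\bar f(y_2)\big)^2\omega(y_1)\omega(y_2)\lesssim
\frac{e^{n\Lambda}\mathcal I}{|\Omega|}\big(\omega(y_1)+\omega(y_2)\big).$$
Integrate over $\Omega\times\Omega$ and divide by $2\int_\Omega\omega\,dx$. This
gives $\inf_a\int_\Omega(\bar f-a)^2\omega\,dx\lesssim e^{n\Lambda}\mathcal I$,
and the proposition follows from (\ref{ffbar}).
\end{proof}

The last proposition shows that the tails and the entropy cost only a power of
$N$. Its proof follows the U-bound method of \cite{H-Z} and \cite{Pa} and the
truncation argument of \cite[Theorem 2.4]{B-K}. We include it because the size of
the constants is needed.

\begin{proposition}\label{Ubound}
Let $W\in\W_n(\kappa)$, $\mu=\mu_W$ and $d_1=\max\{1,|x|\}$. If $h\ge0$ is locally
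Lipschitz, and $h$ and $\nabla h$ have polynomial growth, then
\begin{equation}\label{U1}
\mu(hd_1^{p-1})\lesssim\mu|\nabla h|+\mu(h\mathbf 1_{B_R}).
\end{equation}
Moreover, $C_{MLS}(\mu)\lesssim1+C_{SG}(\mu)$.
\end{proposition}

\begin{proof}
We may assume that $W(0)=0$. Then $U=|x|^p+W$ satisfies
$$(1-\kappa)|x|^p\le U\le2|x|^p,\qquad|\nabla U|\le2p|x|^{p-1},\qquad
x\cdot\nabla U\ge(1-\kappa)|x|^p.$$
The vector field $x/d_1$ has length at most $1$ and divergence at most $n/d_1$.
Integration by parts gives
$$\mu\Big(h\,\frac{(1-\kappa)|x|^p-n}{d_1}\Big)\le\mu|\nabla h|.$$
The fraction is at least $\frac{1-\kappa}2d_1^{p-1}$ outside $B_R$, and at least
$-n$ inside. This proves (\ref{U1}).

Now let $h\ge0$ be bounded and Lipschitz, and put
$J(h)=\int_{\{h>0\}}|\nabla h|^qh^{1-q}d\mu$. Applying (\ref{U1}) to $hd_1$ we get
$\mu(hd_1^p)\lesssim\mu(d_1|\nabla h|)+\mu h$. Since $q\ge\frac p{p-1}$, Young's
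inequality gives $d_1t\le\varepsilon d_1^p+\varepsilon^{-1/(p-1)}(1+t^q)$ for
$t\ge0$. We take $t=|\nabla h|/h$, and for $\varepsilon$ a suitable negative power
of $N$. This yields
\begin{equation}\label{U2}
\mu(hd_1^p)+\mu|\nabla h|\lesssim J(h)+\mu h.
\end{equation}
Suppose that $\mu h=1$, and let $g=he^{-U}/Z$, where $Z=\int e^{-U}dx$. By Jensen's
inequality and the Sobolev inequality $\|g\|_{n/(n-1)}\le\|\nabla g\|_1$,
$$\int g\log g\,dx\le n\log\|g\|_{n/(n-1)}
\le n\,\mu\big(|\nabla h|+h|\nabla U|\big).$$
We have $\Ent_\mu(h)=\int g\log g\,dx+\mu(hU)+\log Z$ and
$Z\le|B_1|\,\Gamma(1+\frac np)(1-\kappa)^{-n/p}\le(2N)^n$. By (\ref{U2}) and
homogeneity, every bounded Lipschitz $h\ge0$ therefore satisfies the defective
inequality
\begin{equation}\label{defective}
\Ent_\mu(h)\lesssim J(h)+\mu h.
\end{equation}

Let $f>0$ be bounded and Lipschitz with $\mu f^2=1$. Put $\eta=(1-2/f)_+$ and
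$h=f^2\eta^q$. Where $h>0$ we have $|\nabla h|/h\le2q|\nabla f|/(\eta f)$, and so
$$J(h)\le(2q)^q\int H_q\Big(\frac{|\nabla f|}f\Big)f^2d\mu.$$
Also $h\le4(f-1)^2$. There is a constant $c_q$ such that, pointwise,
$$f^2\log f^2-f^2+1\le2^qh\log h+c_q(f-1)^2.$$
For $f\le4$ this holds because the left hand side is at most $25(f-1)^2$ and
$h\log h\ge-(f-1)^2$. For $f>4$ it holds because $f^2\le2^qh$, so that
$f^2\log f^2\le2^qh\log(2^qh)$.

Since $\mu h\le1$ we have $\mu(h\log h)\le\Ent_\mu(h)$, and since $\mu f\le1$ we
have $\mu(f-1)^2\le2\Var_\mu(f)$. Integrating the pointwise inequality and using
(\ref{defective}), we arrive at
$$\Ent_\mu(f^2)\lesssim\int H_q\Big(\frac{|\nabla f|}f\Big)f^2d\mu+\Var_\mu(f).$$
The second assertion follows, because $H_q(t)\ge t^2$.
\end{proof}

\medskip
\noindent\textbf{\textit{Proof of Theorem \ref{thm}.}}
The lower bounds are contained in Proposition \ref{lower}. By Proposition
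\ref{Ubound}, it remains to show that $C_{SG}(\mu_W)\lesssim e^{n\Lambda}$ for
every $W\in\W_n(\kappa)$. We use the following result. It is Theorem 1.2 of
\cite{K} for the unit sphere $\mathbb S^{n-1}$, which satisfies the condition
$CD(n-2,n-1)$.

\begin{theorem}\label{needles}\textbf{(\cite{K})}
Let $n\ge3$, let $\nu$ be the surface measure on $\mathbb S^{n-1}$, and let
$g\in L^1(\nu)$ satisfy $\int g\,d\nu=0$. There is a disintegration
$\nu=\int\nu_\xi\,dm(\xi)$ such that, for $m$-almost every $\xi$, we have
$\int g\,d\nu_\xi=0$ and one of the following holds. Either $\nu_\xi$ is carried
by a single point, or it is carried by an open arc of a great circle of length at
most $\pi$, and has density $v^{n-2}$ with respect to arc length, where $v>0$ is
smooth and $v''+v\le0$.
\end{theorem}

Let $\mu=\mu_W$ and $U=|x|^p+W$. Let $f$ be smooth, bounded and Lipschitz, and let
$a$ be its $\mu$-average over $B_R$. We apply Theorem \ref{needles} to
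$$g(e)=\int_0^R(f(re)-a)\,e^{-U(re)}r^{n-1}dr,\qquad e\in\mathbb S^{n-1}.$$
The measure $\mathbf 1_{B_R}e^{-U}dx$ is then a mixture of the measures
$\mu_\xi$ given in polar coordinates by
$\mathbf 1_{\{r<R\}}e^{-U(re)}r^{n-1}dr\,d\nu_\xi(e)$, and
$\int(f-a)\,d\mu_\xi=0$ for almost every $\xi$. We claim that
\begin{equation}\label{onneedle}
\int(f-a)^2d\mu_\xi\lesssim e^{n\Lambda}\int|\nabla f|^2d\mu_\xi.
\end{equation}

If $\nu_\xi$ is carried by an arc, the cone over this arc is a weighted sector
with $\ell=rv(\theta)$. The restriction of $W$ to its plane belongs to
$\W_2(\kappa)$, since the local Lipschitz constant of $W$ is at most
$\kappa p|x|^{p-1}$ at every point. The density of $\mu_\xi$ with respect to area
is $\ell^{\,n-2}e^{-U}$. So (\ref{onneedle}) follows from Proposition
\ref{planar}.

If $\nu_\xi$ is carried by a point $e$, we apply Proposition \ref{planar} on the
half-plane $\{\re z>0\}$, with $\ell(z)=\re z$, to the potential $W(|z|e)$ and the
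function $f(|z|e)$. The angular integrals cancel, and we again get
(\ref{onneedle}).

Integrating (\ref{onneedle}) in $\xi$ gives
$\mu((f-a)^2\mathbf 1_{B_R})\lesssim e^{n\Lambda}\mu|\nabla f|^2$. Now (\ref{U1})
with $h=(f-a)^2$ yields
$$\mu(f-a)^2\lesssim\big(\mu(f-a)^2\big)^{1/2}\big(\mu|\nabla f|^2\big)^{1/2}
+e^{n\Lambda}\mu|\nabla f|^2.$$
Hence $\Var_\mu(f)\le\mu(f-a)^2\lesssim e^{n\Lambda}\mu|\nabla f|^2$. \qed

\medskip
\noindent\textbf{\textit{Proof of Corollary \ref{cor}.}}
(i) For $\gamma=0$ the two limits follow from the theorem. They show that
$\Lambda(p,\kappa)$ is nondecreasing in $\kappa$, so it is positive by the
expansion in Remark \ref{rem}. For $\gamma>0$ the class is larger, and only the
upper bound needs proof.

Fix $\kappa'\in(\kappa,1)$. Define $r_0$ by $(\kappa'-\kappa)pr_0^{p-1}=\gamma$,
and put $b=2\kappa'pr_0^p$. Neither number depends on $n$. If
$W\in\W_n(\kappa,\gamma)$, then $|\nabla W|\le\kappa'p|x|^{p-1}$ outside
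$B_{r_0}$, and the oscillation of $W$ on $B_{r_0}$ is at most $b$. Let $\Gamma$ be
a rectifiable curve from $y$ to $x$. Cutting it at its first and last visits to
the closed ball, if there are any, we see that
$$W(x)\le W(y)+\kappa'p\int_\Gamma|z|^{p-1}|dz|+b.$$
Let $\widetilde W(x)$ be the infimum of $W(y)+\kappa'p\int_\Gamma|z|^{p-1}|dz|$
over all $y$ and $\Gamma$. Then $\widetilde W\in\W_n(\kappa')$ and
$W-b\le\widetilde W\le W$. The bounded perturbation argument of Holley and Stroock
\cite{H-S}, which applies unchanged to MLS$(H_q)$, gives
$M_n(\kappa,\gamma)\le e^bM_n(\kappa')$. Hence
$$\limsup_{n\to\infty}\frac1n\log M_n(\kappa,\gamma)\le\Lambda(p,\kappa').$$
The rate is continuous in $\kappa$, by (\ref{L1}) if $p\le2$ and by (\ref{L0}) if
$p>2$. Letting $\kappa'\downarrow\kappa$ proves (i).

(ii) Choose $\kappa_0\le\frac12$, depending on $p$, so that for
$\kappa\le\kappa_0$ case (a) holds and $\kappa^2/4\le\Lambda\le\kappa^2$. For such
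$\kappa$ the theorem gives
$$(2n)^{-A}e^{n\kappa^2/4}\le M_n(\kappa)\le(2n)^Ae^{n\kappa^2}.$$
The second inequality shows that the condition is sufficient. Since $M_n$ is
nondecreasing in $\kappa$, the first inequality applied to
$\min\{\kappa_n,\kappa_0\}$ shows that it is necessary. \qed

\section{Conclusion.}

On $\R^n$, the hypothesis $|\nabla W|\le\delta|x|^{p-1}+\gamma$ of \cite{Pa} and
\cite{H-Z}, with $0<\delta<p$, gives MLS$(H_q)$ for
$q\ge\max\{2,\frac p{p-1}\}$ with constant $e^{n\Lambda+o(n)}$, and the examples of
Proposition \ref{lower} show that $\Lambda$ cannot be lowered. In particular, no
fixed $\delta>0$ is small enough for a dimension free version of the criterion.
The rate does not improve if $q$ is increased, or if only the Spectral Gap is
required. By Proposition \ref{Ubound}, when $\gamma=0$ the U-bounds themselves
cost only a power of $n$, and the whole exponential factor comes from the Spectral
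Gap on a ball with radius of order $n^{1/p}$.

Three points are not settled here. For $1<p<\min\{\frac43,1+\frac\kappa2\}$ the
rate is $\Lambda_1\ge\Lambda_0$, and we have not decided whether equality holds.
We have not determined the exact power of $n$ in Theorem \ref{thm}. Finally, the
proof uses the Euclidean structure, and it does not give the rate on the
Heisenberg groups.

\end{document}
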